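# How Far Must Outliers Go? Sharp Lower Bounds for Full Robustness in Bayesian Modelling of a Scale Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian scale model with sufficiently heavy tails rejects a minority of outliers completely as they tend to $0$ or $\infty$ (Desgagné 2013). We ask how far they must go. The rejection radius is the distance, on the logarithmic scale, beyond which outliers change the posterior by at most a given $\varepsilon$. Suppose that $k$ sources agree and $k-1$ are outlying, and that the densities are unimodal on the logarithmic scale, share a central part and do not depend on $k$. Whatever tails are given to each source, the worst-case radius is at least $ck^{3/2}$ for infinitely many $k$. An explicit density with LE-credence $(2/3,\delta,0)$ attains this order. For a common density, under regularity conditions that include asymptotic normality of the outlier-free posterior, we find the best constant and show that the order $k^{3/2}$ forces the tail exponent $2/3$. Under the same conditions, the radius of the log-Student model is exponential in $k$, and we determine the trade-off between the orders of the radius at a fixed proportion of outliers and at a bare majority.

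**Keywords:** Bayesian robustness, conflicting information, rejection radius, lower bound, log-exponentially varying functions, LE-credence

## 1 Introduction

Heavy-tailed modelling allows a posterior distribution to discard information that disagrees with the rest. The usual guarantee is a limit, in which the number of sources is fixed and the conflict grows without bound. Such a limit does not say how large the conflict must be, and so it cannot rank two robust models.

The theory for a location parameter goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979); see O'Hagan and Pericchi (2012) for a review. For a scale parameter, Andrade and O'Hagan (2006) obtained partial robustness. Desgagné (2013) obtained full robustness for densities $f$ such that $zf(z)$ behaves like $\exp(-\delta|\log z|^\gamma)|\log z|^{-\alpha}$ with $0\le\gamma<1$. When all tails are alike, a majority of one is enough, for every such $\gamma$. That paper ends by suggesting that the class of tails be enlarged and that the performance of different models be investigated.

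Later extensions to location–scale and regression models rely on the heaviest case, $\gamma=0$ (Desgagné 2015; Gagnon et al. 2020; Hamura et al. 2022; Gagnon 2025). Their outlier-rejection theorems also keep the sample size fixed. Three works are closer to our question. Huber (1984) computed breakdown points of redescending and Pitman-type estimators, and Marusic et al. (2025) developed a breakdown point for posteriors. These describe how many outliers can be tolerated. Han et al. (2026) let the sample size and the outliers grow together in quantile regression, and give a sufficient magnitude for one log-Pareto mixture likelihood. We know of no earlier lower bound on the magnitude needed at a bare majority that holds over all choices of tails.

In this paper, we give such a bound and a model that attains it. With $k$ concordant sources against $k-1$ outliers, the outliers may have to be as large as $\exp(ck^{3/2})$. Enlarging the class of tails cannot improve this order within the setting described below. Moreover, the best exponent is $\gamma=2/3$, and the heaviest tails are far from optimal.

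In Section 2, we define the rejection radius and our regularity conditions. Throughout, the densities are continuous and positive, have monotonic tails and do not change with the number of sources.

In Section 3.1, we give the lower bound. It holds for infinitely many $k$ and allows each source its own tails, provided that the densities are unimodal on the logarithmic scale and share a central part. In Section 3.2, we take a common density and regular, non-degenerate data. We find the best constant, show that the tail exponent is forced, and treat majorities of size $k^\mu$ with $\mu<1$. In Section 3.3, we show in the same setting that faster rejection at a fixed proportion of outliers must be paid for at a bare majority.

In Section 4, we compute the radius for smooth symmetric tails and deduce that the bounds are attained. Models are compared in Section 5. We conclude in Section 6, and the proofs are in Section 7.

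## 2 The rejection radius

### 2.1 Definitions

Given $\sigma$, the observations $X_i>0$ are independent with densities $(1/\sigma)f_i(x_i/\sigma)$, and the prior is $1/\sigma$. A proper prior $(1/\phi)\pi(\sigma/\phi)$ can be included as one more source, with value $\phi$ and with $zf(z)=(1/z)\pi(1/z)$.

As in Desgagné (2013), every density $f$ is proper, continuous and strictly positive, and $zf(z)$ has monotonic tails. We fix the unit so that $zf(z)$ is largest at $z=1$, and write
$$
y_i=\log x_i,\qquad \theta=\log\sigma,\qquad \psi(y)=\log\frac{f(1)}{e^yf(e^y)} .
$$
Thus $\psi\ge\psi(0)=0$, $\psi(y)\to\infty$ as $|y|\to\infty$, and $M=\int e^{-\psi}=1/f(1)$ is finite. We call $\psi$ *unimodal* if it is monotonic on each side of $0$ and positive away from $0$.

The posterior of $\theta$ given a non-empty set $S$ of sources is proper, with density proportional to
$$
\exp\Big(-\sum_{i\in S}\psi_i(y_i-\theta)\Big).
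$$
If $zf(z)$ has LE-credence $(\gamma,\delta,\alpha)$ in both tails, in the terminology of Desgagné (2013), then $\psi(y)=\delta|y|^\gamma+(\alpha+o(1))\log|y|$.

Let $d$ be either the Kolmogorov distance or the total variation distance. All results hold for both, since we prove lower bounds for the first and upper bounds for the second. Neither distance changes when $\theta$ is replaced by $\sigma$. We fix $\varepsilon\in(0,1)$ and define $\zeta>0$ by
$$
2\Phi(\zeta/2)-1=\varepsilon ,
$$
so that $N(0,1)$ and $N(\zeta,1)$ are at distance $\varepsilon$.

For the rest of this section, all sources have the same density $f$. For each $k$ we are given non-outlying values $y_1,\dots,y_k$, which may depend on $k$. Let $P_k$ be their empirical distribution and $\Pi_k$ the posterior that they produce. Its density is $e^{-kL_k(\theta)}/Z_k$, where
$$
L_k(\theta)=\int\psi(y-\theta)\,dP_k(y),\qquad Z_k=\int e^{-kL_k(\theta)}\,d\theta .
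$$

**Definition 1** (Rejection radius). *For $1\le r<k$, the radius $R(k,r)$ is the infimum of the numbers $R>0$ with the following property: whenever at most $r$ values in $[R,\infty)$ and at most $r$ values in $(-\infty,-R]$ are added to $y_1,\dots,y_k$, the resulting posterior $Q$ satisfies $d(Q,\Pi_k)\le\varepsilon$. We set $\inf\varnothing=\infty$.*

On the original scale, rejection up to $\varepsilon$ is therefore guaranteed for outliers outside $[e^{-R(k,r)},e^{R(k,r)}]$.

**Definition 2** (Regularity). *The density and the non-outlying values are regular, with constants $\Delta\ge0$ and $I>0$, if the following conditions hold.*

*i) We have $\psi(y)=O(|y|)$ as $|y|\to\infty$, $P_k$ converges weakly to some $P$, and $\int|y|\,dP_k\to\int|y|\,dP<\infty$. We then put*
$$
L(\theta)=\int\psi(y-\theta)\,dP(y),\qquad \Delta=\min_\theta L(\theta).
$$

*ii) There is a bounded sequence $\theta_k$ such that $U=\sqrt{kI}\,(\theta-\theta_k)$ satisfies, for all large $T$ and all real $t$,*
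$$
\int_{|\theta|\le T}e^{tU}\,d\Pi_k\to e^{t^2/2}.
$$

*In this case we write $\kappa=\zeta\sqrt I$.*

The growth condition in i) holds whenever $zf(z)$ is slowly or regularly varying at $0$ and $\infty$. Condition ii) is a form of asymptotic normality. The constant $\Delta$ measures the disagreement among the non-outlying values. It is positive if $\psi$ is unimodal and $P$ is not a point mass.

### 2.2 Properties

The next proposition gives two ways of checking regularity.

**Proposition 1** (Sufficient conditions). *Assume condition i) of Definition 2. Then condition ii) holds in each of the following cases.*

*a) The function $\psi$ has a bounded continuous second derivative, $L$ has a unique minimizer $\theta_0$, and $I=\int\psi''(y-\theta_0)\,dP(y)>0$.*

*b) For some $B>0$, all non-outlying values lie in $[-B,B]$, and $\psi$ is unimodal with $\psi(y)=y^2/2$ on $[-3B,3B]$. Here $I=1$ and $\Delta=s^2/2$, where $s^2$ is the variance of $P$.*

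Proof. See Section 7.1.

Condition i) on $P_k$ holds almost surely for an independent sample from any $P$ with a finite mean. The model need not be correctly specified.

## 3 Lower bounds for the resolution of conflicts

### 3.1 A different tail for each source

Consider a sequence of densities $f_1,f_2,\dots$ and a number $B>0$. For $k\ge2$, we use the first $2k-1$ sources. Let $R_k^*$ be the infimum of the numbers $R>0$ with the following property. For every set $K$ of $k$ sources, and all values with $|y_i|\le B$ for $i\in K$ and $|y_j|\ge R$ for $j\notin K$, the posterior given all the sources is within distance $\varepsilon$ of the posterior given $K$.

**Theorem 1** (Lower bound for arbitrary tails). *Suppose that each $\psi_i$ is unimodal and that the densities $f_i$ coincide on $[e^{-3B},e^{3B}]$. Then*
$$
\limsup_{k\to\infty}\frac{R_k^*}{k^{3/2}}\ge c,
$$
*where $c>0$ depends only on $\varepsilon$, $B$ and the common central part.*

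Proof. See Section 7.2.

No symmetry, differentiability or regular variation is assumed, and Definition 2 is not needed.

The exponent can be understood informally from a common symmetric $\psi$. Two things can go wrong. First, $k-1$ outliers at $y$ tilt the log-posterior with slope about $k\psi'(y)$. Since the posterior has width about $k^{-1/2}$, we need
$$
\psi'(y)\lesssim k^{-1/2}\quad\text{beyond the radius.}
$$
Second, the outliers can agree with each other exactly, while the other sources do not. This gives the outliers an advantage of order $k$ in log-likelihood, which the one extra source must overcome. So we also need
$$
\psi(y)\gtrsim k\quad\text{at the radius.}
$$
If the radius were $o(k^{3/2})$, the first requirement, applied at all smaller sample sizes, would give $\psi(y)=o(y^{2/3})$. The second requirement would then fail.

### 3.2 The same density for each source

With a common density, the bound holds for each regular data sequence with $\Delta>0$, and the constant is explicit.

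**Theorem 2** (Best constant and necessary tail). *Assume regularity with $\Delta>0$. Let $k-r_k\sim mk^\mu$, where $m>0$ and $0\le\mu<1$, and put*
$$
a=\frac32-\mu,\qquad \gamma_*=\frac{2-2\mu}{3-2\mu},\qquad C_*=\frac{\gamma_*\Delta}{m\kappa},\qquad \delta_*=\frac{\Delta}{mC_*^{\gamma_*}} .
$$
*Let $\Lambda=\limsup_k R(k,r_k)/k^a$. Then:*

*a) $\Lambda\ge C_*$;*

*b) if $\Lambda<\infty$, then $\psi(y)/|y|^{\gamma_*}$ stays between two positive constants as $y\to\pm\infty$;*

*c) if $\Lambda=C_*$, then $\psi(y)\sim\delta_*|y|^{\gamma_*}$ as $y\to\pm\infty$.*

Proof. See Section 7.4.

For a majority of one, result a) reads
$$
\limsup_{k\to\infty}\frac{R(k,k-1)}{k^{3/2}}\ge\frac{2\Delta}{3\zeta\sqrt I}.
$$
The theorem does not assume that $zf(z)$ is log-exponentially varying. If it is, result b) says that the optimal order requires the first component of its LE-credence to be $2/3$. Result c) says that the optimal constant determines the second component.

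### 3.3 A fixed proportion of outliers

A model can do better than $k^{3/2}$ when the outliers are clearly outnumbered. The next theorem gives the cost.

**Theorem 3** (Trade-off). *Assume regularity with $\Delta>0$, and suppose that $R(k,\lfloor\rho k\rfloor)=O(k^a)$ for some $0<\rho<1$. Then $a\ge1/2$, and there is $c>0$ such that, for all large $k$,*
$$
R(k,k-1)\ge
\begin{cases}
c\,k^{2a/(2a-1)}&\text{if } a>1/2,\\
e^{ck}&\text{if } a=1/2.
\end{cases}
$$

Proof. See Section 7.4.

In particular, radii $O(k^a)$ and $O(k^b)$ in the two regimes are possible only if
$$
\frac1{2a}+\frac1b\le1. \tag{1}
$$

## 4 Densities that attain the bounds

### 4.1 The radius for smooth tails

**Definition 3** (Smooth tails). *Suppose that $\psi$ is even and that, for large $y$, it has a non-increasing derivative. We say that the tails are smooth of type $(\gamma,\delta)$, with $0<\gamma<1$ and $\delta>0$, if $\psi'(y)\sim\gamma\delta y^{\gamma-1}$. We say that they are smooth of type $(0,\alpha)$, with $\alpha>0$, if $\psi'(y)\sim\alpha/y$.*

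The log-Student density with $\nu$ degrees of freedom has type $(0,\nu+1)$. The unimodal log-GEP$_2$ densities of Desgagné (2013) with $\gamma<1$ also have smooth tails.

**Theorem 4** (Asymptotic radius). *Assume regularity with $\Delta>0$. Let $r=r_k<k$ satisfy $r/\sqrt k\to\infty$.*

*a) For smooth tails of type $(\gamma,\delta)$ with $0<\gamma<1$,*
$$
R(k,r)\sim\max\left\{\Big(\frac{\gamma\delta\, r}{\kappa\sqrt k}\Big)^{1/(1-\gamma)},\ \Big(\frac{\Delta k}{\delta(k-r)}\Big)^{1/\gamma}\right\}.
$$

*b) For smooth tails of type $(0,\alpha)$,*
$$
\log R(k,r)\sim\max\left\{\log\frac r{\sqrt k},\ \frac{\Delta k}{\alpha(k-r)}\right\}.
$$
*If in addition $\limsup r/k<1$, then $R(k,r)\sim\alpha r/(\kappa\sqrt k)$.*

Proof. See Section 7.5.

For $0<\gamma\le2/3$, the exponents in the two regimes of Section 3.3 are $a=1/(2-2\gamma)$ and $b=1/\gamma$. They give equality in (1) over the whole range $1/2<a\le3/2$, and $\gamma=0$ gives the exponential case $a=1/2$. By Theorem 2, accepting $a>3/2$ cannot bring $b$ below $3/2$. The optimal trade-offs are thus obtained exactly by letting $\gamma$ range over $[0,2/3]$.

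### 4.2 A log-normal centre with optimal tails

We attach heavy tails to a normal centre, a device also used by Desgagné (2015). For $0<\gamma<1$ and $\delta>0$, let $f_{\gamma,\delta}(z)\propto z^{-1}\exp(-\psi_{\gamma,\delta}(\log z))$, where
$$
\psi_{\gamma,\delta}(y)=
\begin{cases}
y^2/2&\text{if }|y|\le3B,\\
9B^2/2+\delta\big(|y|^\gamma-(3B)^\gamma\big)&\text{if }|y|>3B.
\end{cases}
$$
The LE-credence of $zf_{\gamma,\delta}(z)$ is $(\gamma,\delta,0)$ in both tails. For values in $[-B,B]$, Proposition 1 shows that $\Delta$ and $I$ do not depend on $(\gamma,\delta)$. The tails can therefore be tuned without changing the lower bound.

**Corollary 1** (Sharpness).

*a) Suppose that the non-outlying values lie in $[-B,B]$ and that $P_k$ converges weakly to a distribution with variance $s^2>0$. Define $r_k,a,\gamma_*,C_*,\delta_*$ as in Theorem 2, with $\Delta=s^2/2$ and $I=1$. Then $f_{\gamma_*,\delta_*}$ satisfies $R(k,r_k)\sim C_*k^a$. In particular,*
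$$
R(k,k-1)\sim\frac{s^2}{3\zeta}\,k^{3/2}\qquad\text{for }\ \gamma=\frac23,\quad \delta=\Big(\frac{9s^2\zeta^2}{8}\Big)^{1/3}.
$$

*b) If every source has density $f_{2/3,\delta}$ with $\delta=(9B^2\zeta^2/8)^{1/3}$, then*
$$
R_k^*\le(1+o(1))\frac{B^2}{3\zeta}\,k^{3/2}.
$$

Proof. See Section 7.5.

## 5 Example

We return to the combination of experts' opinions considered by Desgagné (2013), now with a large panel and a common density. Suppose that the reliable predictions are an independent sample from a log-normal distribution. We compare the log-Student model with $\nu=5$ to the models
$$
\psi(y)=\delta\big((1+y^2)^{\gamma/2}-1\big),\qquad 0<\gamma<1. \tag{2}
$$

All these models are almost surely regular, with $\Delta>0$. To see this, centre the normal density $p$ of the log-predictions at $0$. Then
$$
L'(\theta)=\int_0^\infty\psi'(u)\big(p(\theta-u)-p(\theta+u)\big)\,du
$$
has the sign of $\theta$, and $I=-2\int_0^\infty\psi'p'>0$. Proposition 1a) applies, and Theorem 4 gives Table 1.

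**Table 1:** Order of the rejection radius, on the logarithmic scale.

| Model | $r=\lfloor k/2\rfloor$ | $r=k-1$ |
|---|---|---|
| Log-Student, $\nu=5$ | $k^{1/2}$ | $\exp((\Delta/6+o(1))k)$ |
| (2) with $\gamma=1/2$ | $k$ | $k^2$ |
| (2) with $\gamma=2/3$ | $k^{3/2}$ | $k^{3/2}$ |
| (2) with $\gamma=3/4$ | $k^2$ | $k^2$ |

The limit theorem of Desgagné (2013) gives the four models the same guarantee. The table separates them. The log-Student model is the best of the four when the outliers are clearly outnumbered. At a bare majority, however, its guarantee starts only at predictions that are doubly exponential in $k$ on the original scale. The model with $\gamma=3/4$ is worse than the one with $\gamma=2/3$ in both regimes.

## 6 Conclusion

We have measured the size of conflict at which full robustness takes effect. For unimodal models with a common centre, a bare majority of $k$ sources requires a worst-case radius of order $k^{3/2}$ along a subsequence, even if the tails are chosen source by source. The log-exponentially varying class already contains a model of this order. For a common density and regular data with $\Delta>0$, the tail exponent $2/3$ is necessary for this order, and the exponents in $[0,2/3]$ give the optimal compromises with a fixed proportion of outliers.

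Two restrictions should be kept in mind. Theorems 1 and 2 bound an upper limit, so they do not exclude a smaller radius at selected sample sizes. Their proofs also compare different sample sizes under the same densities. Models that are redesigned for each sample size, or that have unknown shape parameters, are not covered.

## 7 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. The posterior that includes the outliers is denoted by $Q$. The *mass* of a set is the integral over it of the unnormalized posterior density.

Two classical ideas are used. One is that a linear tilt shifts a normal distribution. The other is to compare the fit at the bulk of the data with the fit at a block of outliers, as in Huber (1984).

### 7.1 Proof of Proposition 1

This is Laplace's method. Condition i) makes $|y|$ uniformly integrable under the $P_k$, so $L_k\to L$ uniformly on compact sets. The $P_k$ are tight and $\psi\to\infty$, so for large $T$ we have $L_k\ge\Delta+1$ on $|\theta|>T$ for all $k$. Jensen's inequality gives $\int e^{-L_k}\le M$. Hence
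$$
\int_{|\theta|>T}e^{-kL_k}\le Me^{-(k-1)(\Delta+1)}. \tag{3}
$$

In case b), for $|\theta|\le2B$, the function $2L_k(\theta)$ is the variance of $P_k$ plus the squared distance from $\theta$ to the mean of $P_k$. Outside $[-2B,2B]$, $L_k$ is non-decreasing as $\theta$ moves away from the origin. The same holds for $L$. Thus, in both cases, $L$ has a unique minimizer $\theta_0$, and $L_k''(\theta)\to I$ as $k\to\infty$ and $\theta\to\theta_0$.

Let $\theta_k$ minimize $L_k$ on $[\theta_0-1,\theta_0+1]$. Then $\theta_k\to\theta_0$, $L_k(\theta_k)\to\Delta$, and $L_k'(\theta_k)=0$ for large $k$. On a small fixed neighbourhood of $\theta_0$, the quantity $k(L_k(\theta)-L_k(\theta_k))$ is at least $U^2/4$, and it tends to $U^2/2$ for fixed $U$. On the rest of $[-T,T]$ it is at least $ck$, while $|U|=O(\sqrt k)$. Dominated convergence gives
$$
\sqrt{kI}\,e^{kL_k(\theta_k)}\int_{-T}^Te^{tU-kL_k(\theta)}\,d\theta\to\sqrt{2\pi}\,e^{t^2/2}.
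$$
The case $t=0$ and (3) give $\sqrt{kI}\,e^{kL_k(\theta_k)}Z_k\to\sqrt{2\pi}$. Dividing proves ii). $\square$

### 7.2 Proof of Theorem 1

Let $\psi_0$ be the common restriction of the $\psi_i$ to $[-3B,3B]$. The integral $M=1/f_i(1)$ is also common to all sources. In this proof, $c$ and $C$ depend only on $\varepsilon$, $B$, $\psi_0$ and $M$. Suppose that $R_k^*\le Dk^{3/2}$ for all large $k$, where $D>0$. We must show that $D\ge c$.

**Step 1: the non-outlying values.** Let $p$ be the symmetric triangular density on $[-B,B]$, and let $t_i$ be its quantile of order $(i-1/2)/k$, for $i=1,\dots,k$. Let $K$ be any set of $k$ of the first $2k-1$ sources, and let $O$ be its complement. Give the values $t_1,\dots,t_k$ to the sources in $K$. Put
$$
S_K(\theta)=\sum_{i\in K}\psi_i(y_i-\theta),\qquad Z_K=\int e^{-S_K},
$$
and let $\Pi_K$ be the corresponding posterior. For $|\theta|\le2B$, define
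$$
L(\theta)=\int\psi_0(t-\theta)p(t)\,dt=\int_{-3B}^{3B}\psi_0(u)p(u+\theta)\,du .
$$
The derivative of $L$ is Lipschitz, because $p'$ is a step function and $\psi_0$ is bounded. The empirical distribution function of the $t_i$ is within $1/(2k)$ of the distribution function of $p$, and $\psi_0$ has bounded variation. Integration by parts therefore gives
$$
|S_K(\theta)-kL(\theta)|\le C\qquad(|\theta|\le2B).
$$

By unimodality, $L$ attains its minimum $\Delta>0$ at some $\theta_0\in[-B,B]$, and $L(\pm2B)>L(\pm B)\ge\Delta$. Since $L'(\theta_0)=0$, we have $L(\theta)\le\Delta+C(\theta-\theta_0)^2$, and so $Z_K\ge ck^{-1/2}e^{-k\Delta}$.

For $|\theta|>2B$, unimodality gives $S_K(\theta)\ge k(\Delta+c)-C$. Also, $\int e^{-S_K/k}\le M$ by the inequality of arithmetic and geometric means. Hence $\int_{|\theta|>2B}e^{-S_K}\le Ce^{-k(\Delta+c)}$. Uniformly in $K$, we obtain
$$
Z_K\le Ce^{-k\Delta},\qquad \frac{d\Pi_K}{d\theta}\le C\sqrt k,\qquad \Pi_K(|\theta|>2B)\to0. \tag{4}
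$$

**Step 2: the tails must be flat.** Put $\eta=(1-\varepsilon)/4$, and choose $q$ with $\Pi_K(\theta\le q)=1-2\eta$. By (4), we can take $w=c/\sqrt k$ such that, for large $k$,
$$
-2B\le q<q+w\le2B,\qquad \Pi_K([q+w,2B])\ge\eta .
$$
Let $u>R_k^*+4B$, and place all the outliers at $v=u+q+w$, which exceeds $R_k^*+2B$. Then $dQ\propto e^H\,d\Pi_K$, where $H(\theta)=-\sum_{j\in O}\psi_j(v-\theta)$ is non-decreasing on $(-\infty,2B]$. Since $d(Q,\Pi_K)\le\varepsilon$,
$$
2\eta=1-2\eta-\varepsilon\le Q(\theta\le q)\le\eta^{-1}e^{H(q)-H(q+w)} .
$$
This says that $\sum_{j\in O}(\psi_j(u+w)-\psi_j(u))\le C$.

The hypotheses are invariant under $y\mapsto-y$, so a bound of the same form holds for the left tails. Define
$$
h_i(u)=\psi_i(u)+\psi_i(-u),\qquad A_k(u)=\frac1{2k-1}\sum_{i=1}^{2k-1}h_i(u).
$$
Three choices of $O$ cover all the sources, and all increments are non-negative. Summing over consecutive intervals of length $w$ gives
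$$
A_k(u')-A_k(u)\le Ck^{-1/2}(u'-u+1)\qquad(u'\ge u>R_k^*+4B). \tag{5}
$$

**Step 3: the tails must be low.** Place all the outliers at $u>R_k^*+6B$. By (4), the mass of $(-\infty,2B]$ is at most
$$
C\exp\Big(-k\Delta-\sum_{j\in O}\psi_j(u-2B)\Big).
$$
Choose $b\in(0,B)$ with $\psi_0\le\Delta/2$ on $[-b,b]$. The mass of $[u-b,u+b]$ is at least
$$
2b\exp\Big(-\frac{k\Delta}2-\sum_{i\in K}\psi_i(-u-2B)\Big).
$$
For large $k$ we have $Q(\theta\le2B)\ge2\eta$, so the first mass is at least $2\eta$ times the second. Therefore
$$
\sum_{i\in K}\psi_i(-u-2B)-\sum_{j\in O}\psi_j(u-2B)\ge\frac{k\Delta}2-C .
$$
By (5), removing the two shifts by $2B$ costs at most $C\sqrt k$. We add the reflected inequality and obtain, for large $k$ and every $K$,
$$
\sum_{i\in K}h_i(u)-\sum_{j\in O}h_j(u)\ge\frac{k\Delta}2\qquad(u>R_k^*+6B). \tag{6}
$$

**Step 4: the sources must have nearly equal weights.** Let $\tilde h$ be the median of $h_1(u),\dots,h_{2k-1}(u)$. If $K$ indexes the $k$ smallest of these numbers, (6) becomes
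$$
\tilde h-\sum_{i=1}^{2k-1}|h_i(u)-\tilde h|\ge\frac{k\Delta}2 .
$$
Thus $\tilde h\ge k\Delta/2$, and $|A_{k'}(u)-\tilde h|\le\tilde h/(2k'-1)$ for every $k'\le k$. Applying this at $k$ and at $2k$ gives, for large $k$,
$$
A_k(u)\ge\frac{k\Delta}3\quad(u>R_k^*+6B),\qquad
A_{2k}(u)\le\frac43A_k(u)\quad(u>R_{2k}^*+6B). \tag{7}
$$

**Step 5: comparison of sample sizes.** Put $k_j=2^j$, $u_j=2Dk_j^{3/2}$ and $b_j=A_{k_j}(u_j)/k_j$. For large $j$ we have $u_j>R_{k_j}^*+6B$. By (7) and (5),
$$
b_{j+1}\le\frac23\,\frac{A_{k_j}(u_{j+1})}{k_j}\le\frac23(b_j+CD).
$$
Hence $\limsup b_j\le2CD$. But (7) also gives $b_j\ge\Delta/3$, so $D\ge\Delta/(6C)$. $\square$

### 7.3 Intermediate results for a common density

In this section we assume regularity and write $r=r_k$, with $1\le r<k$. The four lemmas remain valid when $k$ runs through any infinite set of integers. Let $y_0>0$ be such that $\psi$ is monotonic on $(-\infty,-y_0]$ and on $[y_0,\infty)$.

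Condition ii) with $t=0$ gives $\Pi_k([-T,T])\to1$. Convergence of moment generating functions then shows that $U$ converges in distribution to $N(0,1)$. Condition ii) also shows that $e^{t|U|}\mathbf 1_{|\theta|\le T}$ is uniformly integrable for each $t$. We always take $T$ large enough that ii) holds and $|\theta_k|\le T-1$.

We shall refer to the property
$$
\psi(y+b)-\psi(y)\to0\quad\text{as }|y|\to\infty,\text{ for every }b, \tag{8}
$$
which says that $zf(z)$ is slowly varying at $0$ and $\infty$. Smooth tails satisfy it.

**Lemma 1.** *We have $\log Z_k=-k\Delta+o(k)$. If (8) holds, then $L_k(\theta)-\psi(-\theta)\to0$ as $|\theta|\to\infty$, uniformly in $k$.*

Proof. For large $T$, we have $Z_k\sim\int_{-T}^Te^{-kL_k}$. On $[-T,T]$, $L_k$ converges uniformly to the continuous function $L$, whose minimum there is $\Delta$. This gives the first claim.

Since the tails are monotonic, (8) is locally uniform in $b$. Together with continuity, this gives $|\psi(y+b)-\psi(y)|\le C(1+|b|)$ for all $y$ and $b$. The second claim now follows from the uniform integrability of $|y|$ under the $P_k$. $\square$

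**Lemma 2** (Slope). *Suppose that $r/\sqrt k\to\infty$, and let $\eta>0$. There are constants $\ell>0$ and $C\ge y_0$ such that, for all large $k$ and all $y>R(k,r)+C$,*
$$
\psi(\pm(y+\ell))-\psi(\pm y)\le D_k:=(1+\eta)\,\ell\,\frac{\kappa\sqrt k}{r}.
$$
*In particular, (8) holds if $R(k,r)$ is finite for infinitely many $k$.*

Proof. By reflection, it is enough to treat the right tail. Take $C=2T+y_0$, and choose $\ell$ so large that
$$
\tau:=\frac{(1+\eta)\zeta\ell}{\ell+2T}>\zeta .
$$
Suppose that the inequality fails for infinitely many $k$, at points $y$ depending on $k$. We work along these $k$.

Put $w=(\ell+2T)/r$, and place $r$ outliers at the equally spaced points $v_j=y-T+jw$, $j=1,\dots,r$. They all exceed $R(k,r)$. The function $H(\theta)=-\sum_j\psi(v_j-\theta)$ is non-decreasing on $(-\infty,T]$. For $|\theta|\le T$, its increments telescope:
$$
H(\theta+w)-H(\theta)=\psi(y+\ell+T-\theta)-\psi(y-T-\theta)\ge\psi(y+\ell)-\psi(y)>D_k .
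$$
Since $D_k/w=\tau\sqrt{kI}$, it follows that
$$
H(\theta')-H(\theta)\ge\tau\sqrt{kI}\,(\theta'-\theta)-D_k\qquad(-T\le\theta\le\theta'\le T).
$$

Subtract a constant so that $H=0$ at $U=\tau/2$. On $[-T,T]$ we then have
$$
H\le\tau(U-\tau/2)+D_k\ \text{ if }U\le\tau/2,\qquad H\ge\tau(U-\tau/2)-D_k\ \text{ if }U>\tau/2 .
$$
For $\theta<-T$, we have $H(\theta)\le H(-T)\to-\infty$. As $D_k\to0$, regularity gives, with $N$ standard normal,
$$
\limsup\frac{Q(U\le\tau/2)}{Q(U>\tau/2)}\le\frac{E[e^{\tau N};N\le\tau/2]}{E[e^{\tau N};N>\tau/2]}=\frac{\Phi(-\tau/2)}{\Phi(\tau/2)} .
$$
Thus $\limsup Q(U\le\tau/2)\le\Phi(-\tau/2)$, whereas $\Pi_k(U\le\tau/2)\to\Phi(\tau/2)$. So $\liminf d(Q,\Pi_k)\ge2\Phi(\tau/2)-1>\varepsilon$, a contradiction.

The last claim follows from $D_k\to0$ and the monotonicity of the tails. $\square$

**Lemma 3** (Height). *Assume (8). If $u_k\to\infty$ and $u_k>R(k,r)$, then, for both choices of sign,*
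$$
k\psi(\mp u_k)-r\psi(\pm u_k)\ge k\Delta-o(k).
$$

Proof. Place $r$ outliers at $u_k$. By Lemma 1 and (8), the mass of $(-\infty,T]$ is at most
$$
Z_ke^{-r\psi(u_k-T)}=\exp\big(-k\Delta-r\psi(u_k)+o(k)\big).
$$
On $[u_k,u_k+1/k]$ we have, uniformly, $L_k(\theta)=\psi(-u_k)+o(1)$ and $\psi(u_k-\theta)=o(1)$. The mass of this interval is therefore $\exp(-k\psi(-u_k)+o(k))$.

Since $Q(\theta\le T)\ge1-\varepsilon-o(1)$, the first mass is at least a constant times the second. Taking logarithms gives one inequality, and reflection gives the other. $\square$

For smooth tails, these two obstructions are the only ones.

**Lemma 4** (Rejection). *Assume smooth tails. If $u_k\to\infty$ and*
$$
\limsup\frac{r\psi'(u_k)}{\sqrt k}<\kappa,\qquad \liminf\frac{(k-r)\psi(u_k)}{k}>\Delta,
$$
*then $R(k,r)\le u_k$ for all large $k$.*

Proof. For each $k$, take any outliers $v_j$ with $|v_j|\ge u_k$ and with at most $r$ of each sign. It suffices to show that the total variation distance between $Q$ and $\Pi_k$ has upper limit below $\varepsilon$. We have $dQ\propto e^{H-kL_k}\,d\theta$, where
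$$
H(\theta)=\sum_j\big(\psi(v_j)-\psi(v_j-\theta)\big).
$$
Choose $\eta>0$ with $(k-r)\psi(u_k)\ge k(\Delta+4\eta)$ for large $k$. By Lemma 1, we can fix $T$ so large that $\psi$ is increasing and concave on $[T,\infty)$, that $\psi(T)\ge\Delta+4\eta$, and that $L_k(\theta)\ge\psi(\theta)-\eta$ for $|\theta|\ge T$.

*The region $\theta>T$.* The negative outliers contribute non-positive terms to $H$. To the positive outliers we apply $\exp(\sum_{j=1}^ra_j)\le r^{-1}\sum_{j=1}^re^{ra_j}$, adding zero terms if there are fewer than $r$. This gives
$$
\int_T^\infty e^{H-kL_k}\le e^{k\eta}\max\Big\{\int_T^\infty e^{-k\psi},\ \sup_{v\ge u_k}\int_T^\infty e^{-G_v}\Big\},
$$
where $G_v(\theta)=k\psi(\theta)+r\psi(v-\theta)-r\psi(v)$. The first integral is at most $Me^{-(k-1)\psi(T)}$.

For large $k$, we have $\psi(v-T)\ge\psi(v)-\eta$ for all $v\ge u_k$. If $T\le\theta\le v-T$, concavity gives $\psi(\theta)+\psi(v-\theta)\ge\psi(T)+\psi(v-T)$. Therefore
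$$
G_v(\theta)\ge\psi(\theta)+(k-1-r)\psi(T)+r(\psi(T)-\eta)\ge\psi(\theta)+(k-1)(\Delta+3\eta).
$$
If $\theta\ge v-T$, then $\psi(\theta)\ge\psi(v)-\eta$, and so
$$
G_v(\theta)\ge\psi(v-\theta)+(k-r)\psi(v)-k\eta\ge\psi(v-\theta)+k(\Delta+3\eta).
$$
Hence $\int_T^\infty e^{-G_v}\le2Me^{-(k-1)(\Delta+3\eta)}$. The region $\theta<-T$ is treated in the same way, and we obtain
$$
\int_{|\theta|>T}e^{H-kL_k}\le Ce^{-k(\Delta+2\eta)}. \tag{9}
$$

*The region $|\theta|\le T$.* Outliers on opposite sides contribute to $H'$ with opposite signs. So there is $\tau<\zeta$ such that, for large $k$,
$$
|H'(\theta)|\le r\psi'(u_k-T)\le\tau\sqrt{kI}.
$$
Since $H(0)=0$, we have $H=O(\sqrt k)$ on this region, and $\int_{-T}^Te^{H-kL_k}=e^{-k\Delta+o(k)}$. With (9), this gives $Q(|\theta|>T)\to0$.

Furthermore, $\psi'(v-\theta)/\psi'(v)\to1$ uniformly for $|\theta|\le T$ and $|v|\ge u_k$. The oscillation of $H'$ on $[-T,T]$ is thus $o(r\psi'(u_k))=o(\sqrt k)$. Uniformly on this interval,
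$$
H(\theta)-H(\theta_k)=(\tau_k+o(1))U,\qquad\text{where } \tau_k=\frac{H'(\theta_k)}{\sqrt{kI}}\in[-\tau,\tau].
$$
Take any subsequence along which $\tau_k\to\tau_\infty$. By weak convergence and uniform integrability, the total variation distance tends along it to
$$
\tfrac12E\big|e^{\tau_\infty N-\tau_\infty^2/2}-1\big|=2\Phi(|\tau_\infty|/2)-1\le2\Phi(\tau/2)-1<\varepsilon. \qquad\square
$$

### 7.4 Proofs of Theorems 2 and 3

We first sum the bounds of Lemma 2 over sample sizes. Suppose that $r_k/k\to\rho\in(0,1]$ and that $R(k,r_k)<Dk^a$ for all large $k$, where $D>0$ and $a\ge1/2$. Then (8) holds.

Fix $\eta>0$, and take $\ell$ and $C$ from Lemma 2. For large $y$, apply that lemma with the largest $k$ such that $Dk^a+C\le y$. Since $k\sim(y/D)^{1/a}$, we get
$$
\psi(\pm(y+\ell))-\psi(\pm y)\le(1+\eta+o(1))\,\ell\,\frac\kappa\rho\Big(\frac yD\Big)^{-1/(2a)} .
$$
We sum along a progression of step $\ell$, use monotonicity between its points, and let $\eta\to0$. With $\beta=1-1/(2a)$, this gives, as $|y|\to\infty$,
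$$
\psi(y)\le(1+o(1))\times
\begin{cases}
\dfrac{\kappa D^{1-\beta}}{\rho\beta}\,|y|^\beta&\text{if }a>1/2,\\[2mm]
\dfrac{\kappa D}{\rho}\,\log|y|&\text{if }a=1/2 .
\end{cases} \tag{10}
$$

**Proof of Theorem 2.** We may assume that $\Lambda<\infty$. Take $D>\Lambda$. Then (10) holds with $\rho=1$ and $\beta=\gamma_*$.

Apply Lemma 3 at $u_k=Dk^a$. Since $\Delta>0$, both of its left-hand sides are eventually positive. Hence $\psi(-u_k)/\psi(u_k)$ lies between $r_k/k$ and $k/r_k$, and it tends to $1$. Adding the two inequalities gives
$$
(k-r_k)\big(\psi(u_k)+\psi(-u_k)\big)\ge2k\Delta-o(k).
$$
Since $a\gamma_*=1-\mu$, it follows that
$$
\psi(\pm u_k)\ge(1-o(1))\frac\Delta m\,k^{1-\mu}=(1-o(1))\frac{\Delta}{mD^{\gamma_*}}\,u_k^{\gamma_*}.
$$
The tails are monotonic and $u_{k+1}/u_k\to1$, so this bound extends to all large $|y|$. Together with (10), we have
$$
\frac{\Delta}{mD^{\gamma_*}}\le\liminf_{|y|\to\infty}\frac{\psi(y)}{|y|^{\gamma_*}}\le\limsup_{|y|\to\infty}\frac{\psi(y)}{|y|^{\gamma_*}}\le\frac{\kappa D^{1-\gamma_*}}{\gamma_*}.
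$$
This proves b). Comparing the two ends gives $D\ge C_*$ for every $D>\Lambda$, which proves a). If $\Lambda=C_*$, both ends tend to $\delta_*$ as $D\downarrow C_*$, which proves c). $\square$

**Proof of Theorem 3.** If $a<1/2$, the second case of (10) holds for every $D>0$. Then $\psi(y)=o(\log|y|)$, which contradicts the integrability of $e^{-\psi}$. So $a\ge1/2$, and (8) and (10) hold.

There is nothing to prove for those $k$ with $R(k,k-1)=\infty$. Along the others, apply Lemma 3 with $r=k-1$ and $u_k=R(k,k-1)+\log k$. Adding the two inequalities gives
$$
\psi(u_k)+\psi(-u_k)\ge2k\Delta-o(k).
$$
By (10), $u_k\ge ck^{1/\beta}$ if $a>1/2$, and $u_k\ge e^{ck}$ if $a=1/2$. Here $1/\beta=2a/(2a-1)$, and the term $\log k$ is absorbed by decreasing $c$. $\square$

### 7.5 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Integrating the derivative gives $\psi(y)\sim\delta y^\gamma$ in case a), and $\psi(y)\sim\alpha\log y$ in case b).

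For the upper bounds, fix $\eta>0$. In case a), let $u_k$ be $1+\eta$ times the stated maximum. In case b), let $\log u_k$ be $1+\eta$ times the stated maximum. For the last claim of b), let $u_k=(1+\eta)\alpha r/(\kappa\sqrt k)$. Each choice tends to infinity and satisfies both inequalities of Lemma 4. For the last choice, the second inequality holds because $\psi(u_k)\to\infty$ and $\liminf(k-r)/k>0$. Thus $R(k,r)\le u_k$ for large $k$, and $\eta$ is arbitrary.

For the lower bounds, write $R=R(k,r)$. Lemma 2 at $y=R+C+1$, with $C$ enlarged if necessary to reach the concave part of $\psi$, gives
$$
\psi'(R+C+1+\ell)\le(1+\eta)\frac{\kappa\sqrt k}{r}.
$$
The right-hand side tends to $0$, so $R\to\infty$. Since $\eta$ is arbitrary, $\psi'(R)\le(1+o(1))\kappa\sqrt k/r$. Lemma 3 at $u_k=R+1$ gives
$$
\psi(R+1)\ge(1-o(1))\frac{\Delta k}{k-r}.
$$
Substituting the asymptotic forms of $\psi'$ and $\psi$ gives the first and the second term of each maximum, respectively. The bound on $\psi'(R)$ also gives the lower bound in the last claim of b). $\square$

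**Proof of Corollary 1.** For a), regularity follows from Proposition 1b). We have
$$
\delta_*=\frac{\Delta}{mC_*^{\gamma_*}}=\frac{\kappa C_*^{1-\gamma_*}}{\gamma_*},\qquad \frac1{2(1-\gamma_*)}=\frac{1-\mu}{\gamma_*}=a .
$$
Both terms in Theorem 4a) are therefore asymptotic to $C_*k^a$. The displayed special case is $m=1$, $\mu=0$.

For b), fix $\eta>0$ and put $u_k=(1+\eta)B^2k^{3/2}/(3\zeta)$. Suppose that $R_k^*>u_k$ for infinitely many $k$. For each such $k$, there are non-outlying values in $[-B,B]$ with $R(k,k-1)>u_k$. Along a further subsequence, $P_k$ converges weakly. Proposition 1b) then gives regularity along this subsequence, with $I=1$ and $\Delta\le B^2/2$. Direct substitution gives
$$
\frac{(k-1)\psi'(u_k)}{\sqrt k}\to(1+\eta)^{-1/3}\zeta<\kappa,\qquad \frac{\psi(u_k)}k\to(1+\eta)^{2/3}\frac{B^2}2>\Delta .
$$
Lemma 4, which does not require $\Delta>0$, yields $R(k,k-1)\le u_k$ for large $k$ in the subsequence. This is a contradiction. $\square$

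## References

Andrade, J. A. A. and O'Hagan, A. (2006). "Bayesian robustness modeling using regularly varying distributions." *Bayesian Analysis*, 1: 169–188.

Dawid, A. P. (1973). "Posterior expectations for large observations." *Biometrika*, 60: 664–667.

De Finetti, B. (1961). "The Bayesian approach to the rejection of outliers." In *Proceedings of the 4th Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 199–210.

Desgagné, A. (2013). "Full robustness in Bayesian modelling of a scale parameter." *Bayesian Analysis*, 8: 187–220.

Desgagné, A. (2015). "Robustness to outliers in location–scale parameter model using log-regularly varying distributions." *The Annals of Statistics*, 43: 1568–1595.

Gagnon, P. (2025). "Simple proof of robustness for Bayesian heavy-tailed linear regression models." arXiv:2501.06349.

Gagnon, P., Desgagné, A., and Bédard, M. (2020). "A new Bayesian approach to robustness against outliers in linear regression." *Bayesian Analysis*, 15: 389–414.

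Hamura, Y., Irie, K., and Sugasawa, S. (2022). "Log-regularly varying scale mixture of normals for robust regression." *Computational Statistics & Data Analysis*, 173: 107517.

Han, D., Kobayashi, G., and Sugasawa, S. (2026). "Robust Bayesian quantile regression: targeted and calibrated posterior inference." arXiv:2608.25186.

Huber, P. J. (1984). "Finite sample breakdown of M- and P-estimators." *The Annals of Statistics*, 12: 119–126.

Marusic, J., Avella Medina, M., and Rush, C. (2025). "A theoretical framework for M-posteriors: frequentist guarantees and robustness properties." arXiv:2510.01358.

O'Hagan, A. (1979). "On outlier rejection phenomena in Bayes inference." *Journal of the Royal Statistical Society, Series B*, 41: 358–367.

O'Hagan, A. and Pericchi, L. (2012). "Bayesian heavy-tailed models and conflict resolution: a review." *Brazilian Journal of Probability and Statistics*, 26: 372–401.
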